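# THE ROLLOUT COST OF LEARNING HIGH REACH-AVOID BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certified lower bound on a policy's success probability can be valid and still be far too low. Reach-Avoid Probability Certification (RAPC) certifies a state-dependent bound outside a set of starts of mass $\epsilon$, but does not guarantee its height. We determine what such a guarantee costs. Fix a policy, a known start distribution, and a countable class of pseudo-dimension $d$. With probability $1-\delta$, our learner returns a bound with violation mass at most $\epsilon$ whose mean is at most $\Delta$ below that of the best class member with violation mass at most $\epsilon/2$. It uses $O((d+\log(1/\delta))/(\epsilon\Delta^2))$ rollouts in expectation. For small $\delta$ and small $\epsilon\le\Delta$, this is optimal in the worst case over classes. RAPC fixes the number of rollouts before drawing a start, and it returns a recalibrated member of its class. In the same range, for constant $\delta$ and $d\ge64$, the optimal cost under these two restrictions is $\Theta(d\log^2(1/\epsilon)/(\epsilon\Delta^2))$, and either restriction alone costs at least one logarithm. Our learner is not computationally efficient.

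## 1 INTRODUCTION

A state-dependent bound tells a user where a policy can be trusted only if the bound is high. RAPC (Anonymous, 2027) fits a predictor of success, lowers it by one global shift, and tests it on repeated rollouts from random starts. Its theory controls false certification and the probability of acceptance. The height of the result is left to the learner. We ask how many rollouts are needed to certify a bound nearly as high as the best one in a given class.

Standard tools give a first answer. Uniform convergence asks for about $d\log(1/\epsilon)/\epsilon$ starts. At each start, about $\log(1/\epsilon)/\Delta^2$ rollouts make errors of size $\Delta$ rarer than $\epsilon$. We show that both logarithms are necessary for procedures organized like RAPC, and that a different procedure removes both.

The difficulty is that the known remedies do not apply directly. Voting removes the first logarithm in classification, but a minimum or median of high bounds can be low. Early stopping removes the second when the threshold at each start is known, but here the threshold is the function being learned.

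Our main device is a shift that depends on the state. We draw one predictor from an ensemble and lower it according to its rank in the ensemble at each start. A predictor is rarely near the top, so a large shift there costs little height. Coarse, cheap estimates suffice to validate a large shift. Where the predictor is not near the top, its errors are shared by many members, and shared errors generalize without the factor $\log(1/\epsilon)$.

**Contributions.**

- A learner with expected cost $O((d+\log(1/\delta))/(\epsilon\Delta^2))$, and a matching worst-case lower bound for small $\delta$ and small $\epsilon\le\Delta$ (Theorem 1).
- A tight worst-case gap of order $\log^2(1/\epsilon)$ between this cost and that of RAPC's design, in the same range with constant $\delta$ and $d\ge64$ (Theorem 2).

## 2 RELATED WORK

**Learning under a violation constraint.** Scenario optimization treats convex programs with exactly observed constraints (Campi & Garatti, 2011). For general classes, Alamo et al. (2009) give bounds of order $d\log(1/\epsilon)/\epsilon$. Reliable agnostic learning is a binary analogue (Kalai et al., 2012). Here the class is arbitrary and each constraint is seen only through coin flips.

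**Populations of coins.** Lee & Valiant (2021) determine the adaptive cost of estimating the fraction of coins beyond a fixed threshold, given a gap. They also show that nonadaptive sampling loses a logarithm. This is the closest work on verifying one candidate, and we borrow their idea of abandoning unremarkable coins early. Related problems include detecting biased coins (Jamieson et al., 2016), finding an arm in a top quantile (Gong & Sellke, 2023), and estimating threshold metrics from a fixed number of trials (Lin et al., 2026). These works do not learn a state-dependent threshold.

**Optimal PAC learning.** Simon (2015), Hanneke (2016), and Larsen (2023) reduce or remove the logarithm in realizable classification by voting. Our analysis localizes to points on which many runs err, an idea of Aden-Ali et al. (2024). Bousquet et al. (2020) show that proper passive learners can need the logarithm. Our corresponding lower bound permits chosen queries and a known distribution. Our unrestricted lower bound is a standard change of measure, similar to those in active learning (Hanneke & Yang, 2015). We also use weighted majority (Littlestone & Warmuth, 1994) and multilevel sampling (Giles, 2008).

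## 3 PROBLEM SETUP

Fix a policy, a horizon, target and failure sets, and a known start distribution $\mu$. Let $p(x)$ be the unknown reach-avoid probability. A rollout from $x$ returns an independent Bernoulli variable with mean $p(x)$. Every measurable $p$ arises from a system that moves to the target or the failure set in one step. Our lower bounds use such systems, so they also cover learners that inspect trajectories.

**Validity and height.** The violation mass and the height of a function $q$ are
$$V(q)=\mu\{x:q(x)>p(x)\},\qquad h(q)=\mathbb E_\mu[q].$$
Let $\mathcal Q$ be a nonempty countable class of measurable $[0,1]$-valued functions with pseudo-dimension at most $d\ge1$. That is, the sets $\{(x,\theta):q(x)>\theta\}$ have VC dimension at most $d$. Put
$$\mathrm{OPT}=\sup\{h(q):q\in\mathcal Q,\ V(q)\le\epsilon/2\},$$
with $\sup\varnothing=0$. A learner is *successful* if, for every $p$, its $[0,1]$-valued output satisfies
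$$\boxed{\Pr\{V(\widehat q)\le\epsilon\ \text{ and }\ h(\widehat q)\ge\mathrm{OPT}-\Delta\}\ge1-\delta.}\tag{1}$$
Its *cost* is the supremum over $p$ of its expected number of rollouts. We do not assume $p\in\mathcal Q$.

**Two restrictions.** An unrestricted learner chooses the start of each rollout adaptively. A *block* learner repeatedly chooses a number $M$ from its past data, then draws a fresh $x\sim\mu$ and runs $M$ rollouts there. A *recalibrating* learner returns $\psi\circ q$, where $q\in\mathcal Q$ and the map $\psi:[0,1]\to[0,1]$ may both depend on the data.

For a frozen policy, RAPC's fit, shift, and validation stages use block sampling. (Its optional resampling of rejected starts does not.) It is recalibrating when $\mathcal Q$ is its family of shifted candidates.

Throughout, $L=\log(1/\epsilon)$, and $c,C$ denote positive absolute constants.

## 4 THE OPTIMAL ROLLOUT COST

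**Theorem 1 (Optimal cost).** *(i) For all $\epsilon,\delta,\Delta\in(0,1/2]$ and all $(\mu,\mathcal Q)$ as above, some successful learner has cost at most*
$$C\,\frac{d+\log(1/\delta)}{\epsilon\Delta^2}.$$
*(ii) There is an absolute $\epsilon_0>0$ with the following property. If $\epsilon\le\min\{\epsilon_0,\Delta\}$, $\Delta\le1/100$, and $\delta\le1/32$, then for every $d\ge1$ some $(\mu,\mathcal Q)$ forces every successful learner to have cost at least $c(d+\log(1/\delta))/(\epsilon\Delta^2)$.*

**Theorem 2 (Cost of the two restrictions).** *Let $\epsilon,\Delta$ be as in Theorem 1(ii), $\delta=1/32$, and $d\ge64$. In the worst case over $(\mu,\mathcal Q)$, the least cost of a successful learner is $d/(\epsilon\Delta^2)$ times the following factor.*

| | Any output | Recalibrating |
|---|---|---|
| Unrestricted sampling | $\Theta(1)$ | between $\Omega(L)$ and $O(L^2)$ |
| Block sampling | $\Theta(L)$ | $\Theta(L^2)$ |

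*Proof sketch.* Section 5 gives the optimal learner, and Appendix A proves the upper bounds. For the $L^2$ lower bound, we hide one valid bound among $e^{\Omega(dL)}$ candidates. Block rollouts reveal only $O(\epsilon\Delta^2/L)$ nats each about its identity. Appendix B proves all the lower bounds.

## 5 LEARNING AND CALIBRATING A HIGH BOUND

Fix a large absolute constant $A$ and set
$$s=\Delta/125,\qquad s_k=2^ks,\qquad K=\lceil L\rceil+1,\qquad J=\lceil7\log_2K\rceil,$$
$$\gamma_k=4^{-k-1}\ \ (k<J),\qquad\gamma_J=0,\qquad\gamma_*=16^{-J}/A,\qquad T=\lceil3\cdot4^J\log(1000J/\epsilon)\rceil.$$
Learning proceeds in independent rounds. Round $t$ uses
$$D=d+\log(1/\delta)+t,\qquad n_0=\lceil AD/\epsilon\rceil,\qquad n_k=2^kn_0,\qquad n=\sum_{k=0}^Jn_k-1.$$

### 5.1 Labels That Are Cheap to Pass

A label is an upper estimate of $p(x)$. Its value is determined by a fixed collection of rollouts, which we simulate only as needed and then store.

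**Lemma 1 (Lazy labels).** *For every start $x$ and level $k$ there is a random label $U_k\ge0$ with these properties.*

*(i) $\Pr\{U_k>p(x)+3s_k\}\le1/1000$ and $\Pr\{U_k<p(x)\}\le2^{-k}\epsilon/500$.*

*(ii) Computing $U_k$ takes at most $CK^6(k+1)/s_k^2$ rollouts.*

*(iii) A random number of rollouts with mean at most $C(k+1)/s_k^2$ suffices both to list at most $K$ possible values of $U_k$ and to answer all questions "is $U_k\ge\theta$?" whose answer is yes.*

A *record* $z$ of level $j(z)=j$ consists of a start $x\sim\mu$ and conditionally independent labels $U_j,\dots,U_J$, together with their rollouts. Let $U^-=\min_{k\ge j}U_k$ and $U^+=\min_{k>j}U_k$, with $\min\varnothing=\infty$. Define two losses,
$$a(q,z)=\mathbf 1\{q(x)>U^-\},\qquad\ell(q,z)=\mathbf 1\{U^-<q(x)\le U^+\},$$
and extend them linearly to distributions $\nu$ over functions. If records $z_0,\dots,z_J$ of levels $0,\dots,J$ share one start and one set of labels, then
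$$\sum_{k\ge j}\ell(q,z_k)=a(q,z_j).\tag{2}$$
Thus $\ell$ charges each apparent violation to exactly one level.

### 5.2 Fitting with Few Expensive Labels

To *open* a record is to compute all its labels. For a set $O$ of records, consider the constraints
$$\sum_{z\in O:\,j(z)=k}a(q,z)\le\epsilon n_k\quad(0\le k\le J),\qquad\sum_{z\in O}\frac{\ell(q,z)}{n_{j(z)}}\le0.28\,\epsilon.\tag{3}$$

The routine FIT receives a set of records and orders them at random. It lists the possible label values by Lemma 1(iii). Two members of $\mathcal Q$ are equivalent if they exceed the same listed values at every record. From each equivalence class, FIT takes the first member, in a fixed enumeration, whose height is within $s$ of the class supremum. It opens the level-$J$ records, saves the point mass at the zero function, and runs the following loop.

1. Delete the representatives that violate (3) on the opened records. If none remain, return the last saved distribution.
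2. Let $\nu(q)\propto2^{-\sum_{z\text{ open}}a(q,z)}$ on the remaining representatives. At each unopened record, ask whether $U^-\ge\theta$, where $\theta$ is the largest number with $\nu\{q:q(x)\ge\theta\}\ge\gamma_*$. At the first answer no, open that record and go to step 1.
3. If all answers are yes, save $\nu$, delete a representative of least height, and go to step 1.

Each run keeps its own set of opened records. Its output therefore depends only on its own input and random order, even when runs share stored rollouts.

**Lemma 2 (Fitting).** *Suppose FIT receives at most $n+1$ records and returns $\nu$.*

*(i) Some set $O$ of input records, containing all those of level $J$, is such that $\nu$ satisfies (3) on $O$ and $a(\nu,z)<\gamma_*$ for every other input record.*

*(ii) If $q^*\in\mathcal Q$ satisfies (3) on the whole input, then $h(q)\ge h(q^*)-s$ for every $q$ in the support of $\nu$.*

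*(iii) At most $CDK^C$ answers are no.*

### 5.3 Calibrating by Rank

**Algorithm 1** Learning with a rank-dependent shift. For $t=1,2,\dots$:

1. Draw $n$ independent records, each of level $k$ with probability $n_k/(n+1)$.
2. Run FIT on $T$ independent subsamples, each keeping every record independently with probability $1/2$. Let $\bar\nu$ be the average of the outputs.
3. Choose one run uniformly and draw $q$ from its output. Define
$$\mathrm{rk}(x)=\bar\nu\{q':q'(x)\ge q(x)\},\qquad k(x)=\min\{k:\mathrm{rk}(x)>2\gamma_k\},\qquad\widetilde q(x)=q(x)-3s_{k(x)}.$$
4. If $h(q)-h(\widetilde q)>120s$, abandon the round.
5. At $n_0$ fresh starts, ask whether $U_0\ge\widetilde q(x)$. Abandon the round as soon as more than $0.9\epsilon n_0$ answers are no. Otherwise **return** $\max\{\widetilde q-3s,0\}$.

**Lemma 3 (The rank shift is small and controls violations).** *If $A$ is large enough, then in each round*
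$$\mathbb E[h(q)-h(\widetilde q)]\le6s,\qquad\mathbb E[V(\widetilde q)]\le0.65\,\epsilon.$$

By Lemma 3, each round passes with constant probability. As in RAPC, fresh validation data and a summable error budget keep repetition sound.

## 6 DISCUSSION AND CONCLUSION

In the range of Theorem 2, the worst-case rollout cost of learning a high certified bound with RAPC's design can be improved by a factor of order $\log^2(1/\epsilon)$, and by no more. Attaining the optimum requires changing both the sampling and the form of the output.

The results have limits. FIT can take time exponential in $d$, its constants are large, and cost is measured in expectation. The lower bounds concern worst-case classes and say nothing about a particular network. They assume $\epsilon\le\Delta$, because a learner can gain height of order $\epsilon$ by predicting one on unused exceptional mass. We have not closed the gap for recalibrating learners with unrestricted sampling.

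## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## A PROOFS OF THE UPPER BOUNDS

We use Sauer's lemma in this form: on $r$ pairs $(x,\theta)$, the class $\mathcal Q$ has at most $(e(1+r/d))^d$ patterns.

### A.1 The Labels

*Proof of Lemma 1.* If $s_k\ge1$, take $U_k=1$ without rollouts. Otherwise, for $m=1,\dots,K$, let $Y_m$ be the mean of a separate batch of $\lceil Cm^4(m+k)/s_k^2\rceil$ rollouts. Call batch $m$ *accurate* if
$$|Y_m-p(x)|\le\frac{s_k}{2m(m+1)}.$$
By Hoeffding's inequality, it is inaccurate with probability at most $2^{-k}e^{-m}/1000$. Put
$$W_m=\max_{l\le m}(Y_l+s_k/l),\qquad U^{(m)}=s_k\left\lceil\frac{\min\{W_m,\ Y_1+Ks_k\}}{s_k}\right\rceil,\qquad U_k=U^{(K)}.$$

If all batches are accurate, then $U_k\le p(x)+3s_k$. If $U_k<p(x)$, then batch $K$ is inaccurate or $Y_1<p(x)-Ks_k$. Each of these events has probability at most $2^{-k}\epsilon/1000$, which proves (i). The first $m$ batches use at most $Cm^6(k+1)/s_k^2$ rollouts, which proves (ii).

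Given $Y_1$, the label has at most $K$ possible values. To answer a question, run batches until $U^{(m)}\ge\theta$. A yes arrives no later than the last increase of $W_m$. If batches $m-1$ and $m$ are both accurate, their errors sum to at most
$$\frac{s_k}{m(m-1)}=\frac{s_k}{m-1}-\frac{s_k}{m},$$
so $W_m=W_{m-1}$. The last increase thus occurs at $m$ with probability at most $Ce^{-m}$. Summing $m^6e^{-m}$ proves (iii). □

### A.2 The Fitting Routine

*Proof of Lemma 2.* Every pass through the loop opens a record or deletes a representative, so FIT halts.

(i) The zero function has no loss. For any other output, let $O$ be the set of opened records when it was saved. Its support satisfies (3). At each other record, $U^-\ge\theta$, so $a(\nu,z)\le\nu\{q:q(x)>\theta\}<\gamma_*$.

(ii) The representative of $q^*$ has the same losses as $q^*$, so only step 3 can delete it. It then has least height among those remaining. The distribution saved at that moment, and all later ones, have the required support.

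(iii) Let $P$ be the initial number of representatives. Sauer's lemma on at most $(n+1)(J+1)K$ pairs gives $\log P\le CDK$. The total unnormalized weight starts at most at $P$ and never increases. An answer no implies $a(\nu,z)\ge\gamma_*$, so it multiplies the weight by at most $1-\gamma_*/2$. Whenever step 2 begins, (3) shows that the weight is at least $2^{-\epsilon(n+1)}$. The number of answers no is therefore at most
$$1+\frac2{\gamma_*}\big(\log P+\epsilon(n+1)\big)\le CDK^C.\qquad\square$$

### A.3 The Rank Shift

*Proof of Lemma 3.* Constants in this proof do not depend on $A$.

**Height.** Given $\bar\nu$ and $x$, the function $q$ has law $\bar\nu$, so $\Pr\{\mathrm{rk}(x)\le u\}\le u$, even with ties. Hence
$$\mathbb E[s_{k(x)}]=s+\sum_{k<J}s_k\Pr\{k(x)>k\}\le s+\sum_{k<J}2^ks\cdot2\gamma_k\le2s.$$
Integrating over $x$ proves the first claim.

**From violations to shared losses.** Draw a fresh start with all its labels, and form $z_0,\dots,z_J$ as in (2). Suppose $\widetilde q(x)>p(x)$. By Lemma 1(i), $U_{k(x)}<q(x)$ with probability at least $0.999$. In that case (2) gives $k\ge k(x)$ with $\ell(q,z_k)=1$. For this $k$, we have $a(\bar\nu,z_k)\ge\mathrm{rk}(x)>2\gamma_k$. Averaging over $q$ yields
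$$0.999\,\mathbb E[V(\widetilde q)]\le\sum_k\mathbb E\big[\ell(\bar\nu,z_k)\mathbf 1\{a(\bar\nu,z_k)>2\gamma_k\}\big].$$

Let $\nu^\infty$ be the mean output of one run given the $n$ records. If $k<J$ and $a(\nu^\infty,z_k)<\gamma_k$, Chernoff's bound shows that the indicator equals one with conditional probability at most $e^{-T\gamma_k/3}$. By the choice of $T$,
$$0.999\,\mathbb E[V(\widetilde q)]\le\frac\epsilon{1000}+\sum_k\mathbb E\big[\ell(\nu^\infty,z_k)\mathbf 1\{a(\nu^\infty,z_k)\ge\gamma_k\}\big].\tag{4}$$

**Leaving one record out.** Draw $n+1$ independent records $\zeta_i$ as in step 1 of Algorithm 1. Let $\sigma_i$ be independent fair bits, and let $\nu_\sigma$ be the output of FIT on the records with $\sigma_i=1$. Given the records, define
$$\nu^{(i)}=\mathbb E[\nu_\sigma\mid\sigma_i=0],\qquad R_k=\{i:j(\zeta_i)=k,\ a(\nu^{(i)},\zeta_i)\ge\gamma_k\},\qquad r_k=|R_k|.$$
The distribution $\nu^{(i)}$ is $\nu^\infty$ for the other $n$ records. Level $k$ has probability $n_k/(n+1)$, so by exchangeability the sum in (4) equals the expectation of
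$$Z=\sum_k\frac1{n_k}\sum_{i\in R_k}\ell(\nu^{(i)},\zeta_i).$$
We bound $Z$ for fixed records. The sets $R_k$ are then fixed and do not depend on $\sigma$.

**A local deviation bound.** For a binary vector $v$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\tfrac1{12}\sum_iv_i(1-2.1\sigma_i)\Big)\le1.$$
The expected maximum of $\sum_iv_i(1-2.1\sigma_i)$ over $\Pi$ vectors is therefore at most $12\log\Pi$. Apply this to the vectors $(f(q,\zeta_i))_{i\in R_k}$ for $q\in\mathcal Q\cup\{0\}$, where $f$ is $a$ or $\ell$. They are determined by patterns on at most $2r_k$ pairs. By linearity in $\nu$,
$$\begin{aligned}\sum_{i\in R_k}f(\nu^{(i)},\zeta_i)&=2\,\mathbb E\sum_{i\in R_k}(1-\sigma_i)f(\nu_\sigma,\zeta_i)\\&\le2.2\,\mathbb E\sum_{i\in R_k}\sigma_if(\nu_\sigma,\zeta_i)+Cd\log\big(e(1+r_k/d)\big).\end{aligned}\tag{5}$$

**The sets $R_k$ are small.** Take $f=a$ and $k<J$. The definition of $R_k$, Lemma 2(i), and $\log(1+u)\le\sqrt u$ give
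$$\gamma_kr_k\le2.2(\epsilon n_k+\gamma_*r_k)+C(d+\sqrt{dr_k}).$$
Since $\gamma_*\le\gamma_k/5$ and $d\le\epsilon n_k$, it follows that
$$r_k\le C\epsilon n_k/\gamma_k^2\qquad(k<J).\tag{6}$$

**Summing the levels.** Now take $f=\ell\le a$ in (5). Lemma 2(i) gives
$$Z\le2.2\cdot0.28\,\epsilon+2.2\gamma_*\sum_{k<J}\frac{r_k}{n_k}+C\sum_{k\le J}\frac d{n_k}\log\big(e(1+r_k/d)\big).$$
By (6), the second term is at most $C\epsilon/A$. For the third, put $y=\epsilon n_0/d\ge A$, so that $d/n_k=2^{-k}\epsilon/y$. By (6), $r_k/d\le C32^ky$ for $k<J$. At the top level, $r_J/d\le2^{J+1}y/\epsilon$ and $2^J\ge L$. The third term is thus at most $C\epsilon(1+\log y)/y$. For large $A$ we obtain $Z\le0.63\epsilon$, and (4) proves the second claim. □

### A.4 Repetition and Cost

*Proof of Theorem 1(i).* **Validity.** If $V(\widetilde q-3s)>\epsilon$, each validation answer is no with probability at least $0.999\epsilon$. If $V(\widetilde q)\le0.8\epsilon$, that probability is at most $0.802\epsilon$. By Chernoff's bound, step 5 rejects in the first case and accepts in the second, except with probability $e^{-c\epsilon n_0}$. Taking the positive part does not change $V$.

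**Height.** Assume $\mathrm{OPT}>0$, and fix $q^*\in\mathcal Q$ with $V(q^*)\le\epsilon/2$ and $h(q^*)\ge\mathrm{OPT}-s$. Lemma 1(i) gives $\mathbb E[a(q^*,z_k)]\le0.504\epsilon$ at every level.

Consider the subsample of the run chosen in step 3. For $q^*$, the first sums in (3) have means at most $0.252\epsilon n_k$. By (2), the last sum has mean at most $0.252\epsilon$, and its terms are independent and lie in $[0,1/n_0]$. So $q^*$ satisfies (3) except with probability $C\sum_ke^{-c\epsilon n_k}\le Ce^{-c\epsilon n_0}$. By Lemma 2(ii) and step 4, any output of this round then has height at least
$$\mathrm{OPT}-2s-120s-3s=\mathrm{OPT}-\Delta.$$
For large $A$, the probability that round $t$ returns an invalid or low output is at most $Ce^{-cAD}\le2^{-t}\delta$.

**Termination.** By Lemma 3 and Markov's inequality, each round returns with probability at least
$$1-0.65/0.8-1/20-e^{-cA}\ge1/8.$$
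The algorithm halts almost surely, and summing the errors proves (1).

**Cost.** By Lemma 1, the lists and the answers yes cost, in expectation, at most
$$C\sum_kn_k(k+1)4^{-k}/s^2\le Cn_0/s^2.$$
This covers all $T$ runs, since rollouts are stored. Opening the level-$J$ records has expected cost at most $Cn_0K^6(J+1)2^{-J}/s^2\le Cn_0/s^2$.

Fitting and validation together produce at most $CTDK^C$ answers no, each costing at most $CK^6/s^2$ rollouts. Now $T\le CK^C$, and any fixed power of $K$ is $O(1/\epsilon)$. Round $t$ therefore has expected cost at most $CD/(\epsilon\Delta^2)$. It is reached with probability at most $(7/8)^{t-1}$, and summing over $t$ finishes the proof. □

### A.5 The Upper Bounds of Theorem 2

For block sampling, replace each label with $s_k<1$ by $s_k$ plus the mean of $\lceil C(L+k)/s_k^2\rceil$ rollouts. Lemma 1(i) still holds. Choose each record's level before its start, run all its rollouts as one block, and treat every record as open. The correctness proof is unchanged. A round has expected cost at most $C\sum_kn_k(L+k)4^{-k}/s^2\le CLn_0/s^2$.

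For a recalibrating block learner, draw $N=\lceil C(dL+\log(1/\delta))/\epsilon\rceil$ starts with these labels at level zero. Among the $q\in\mathcal Q$ that exceed at most $0.6\epsilon N$ labels, choose one whose height is within $s$ of the supremum. Return $\max\{q-3s,0\}$, or zero if there is none. By Chernoff's bound, $q^*$ is eligible with probability at least $1-\delta/2$.

We use the relative VC inequality (Anthony & Shawe-Taylor, 1993). Outside probability $4(2eN/d)^de^{-N\eta^2/4}$, every event in a class of VC dimension at most $d$, with probability $u$ and empirical frequency $\widehat u$, satisfies $u-\widehat u\le\eta\sqrt u$. Taking $\eta=0.3\sqrt\epsilon$ shows that, with probability at least $1-\delta/2$, every eligible $q$ has $\Pr\{q(x)>U_0\}\le0.9\epsilon$. Lemma 1(i) then gives $V(q-3s)\le\epsilon$. The cost is $O(NL/\Delta^2)$. □

## B PROOFS OF THE LOWER BOUNDS

Symbols introduced in this appendix are local to it. Put $b=1/2$ and $g=24\Delta$. Every state is *high*, with $p=b+g$, or *low*, with $p=b$. Bernoulli laws with means in $[b,b+g]$ have KL and $\chi^2$ divergences at most $6g^2$.

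Let $G=\{x:\widehat q(x)>b\}$. Since $\widehat q$ violates wherever it exceeds $b+g$, we have $h(\widehat q)\le b+g\mu(G)+V(\widehat q)/2$. As $\epsilon\le\Delta$, the event in (1) implies
$$\mu(G)\ge\frac{\mathrm{OPT}-b}{g}-\frac1{16},\qquad\mu(G\cap\text{low})\le\epsilon.\tag{7}$$
Throughout, $\tau$ is an upper bound on the learner's cost.

### B.1 Unrestricted Learners

*Proof of Theorem 1(ii).* Let $\mu$ be uniform on a grid with $d$ rows and $k=\lfloor1/(16\epsilon)\rfloor\ge32$ columns. Let $\mathcal Q$ consist of the $\{b,b+g\}$-valued functions that equal $b$ at most once per row. Its pseudo-dimension is at most $d$. We take $p\in\mathcal Q$.

Make each row independently all high with probability $1/2$, and otherwise give it one uniform low state. By (7), $\mathbb E[\mu(G^c)]\le1/k+1/16+\delta\le1/8$. The expected fraction of rows with a low state in $G$ is at most $\epsilon k+\delta\le1/8$.

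Pick a uniform state $x$ and compare two experiments, drawing the other rows from this prior. If the row of $x$ is all high, then $\Pr\{x\in G\}\ge3/4$. If $x$ is its low state, then $\Pr\{x\in G\}\le1/4$. In the first experiment, $x$ receives at most $2\tau/(dk)$ rollouts in expectation. Pinsker's inequality and the chain rule give
$$1/2\le12g^2\tau/(dk).$$

Next pick a uniform column. Compare the all-high system with the system in which exactly that column is low. Consider the event that $G$ contains at least half the column. By (7), its probability is at least $(7/8)(1-\delta)\ge3/4$ in the first case and at most $\delta$ in the second. Therefore
$$6g^2\tau/k\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$
The two displays prove the claim. □

### B.2 Block Learners

From now on $\delta=1/32$, and $\tau$ is a small constant times the claimed lower bound. We abort the learner before it exceeds $32\tau$ rollouts. By Markov's inequality, it then fails with probability at most $1/16$.

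A *cell* consists of $k$ equally likely states. In a *clean* cell all are high. In a *dirty* cell each is independently low with probability $\rho\le1/2$.

Let $k\to\infty$ with the other parameters fixed. The probability that two nonempty blocks share a start tends to zero. The types of unsampled states are independent of $G$ given the cell assignment, so $\mu(G\cap\text{low})-\rho\mu(G\cap\text{dirty})\to0$ in probability. Both limits are uniform over block learners with this budget.

For a sufficiently large $k$, we may therefore pass to the model in which each block in a dirty cell redraws its type. In that model, for every cell assignment, with probability at least $0.9$,
$$\mu(G)\ge\mu(\text{clean})-1/16,\qquad\mu(G\cap\text{dirty})\le2\epsilon/\rho,\tag{8}$$
provided that $b+g\mathbf 1_{\text{clean}}\in\mathcal Q$.

The KL divergence from a clean block of length $M$ to a dirty one is at most
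$$\min\{2\rho,\ 2\rho^2(e^{6Mg^2}-1)\}\le\kappa M,\qquad\kappa=\frac{12\rho g^2}{\log(1/\rho)}.\tag{9}$$
The first term bounds $-\log(1-\rho)$, and the second bounds the $\chi^2$ divergence. For the inequality, use the first term when $6Mg^2\ge\log(1/\rho)$, and the second with convexity otherwise. A similar calculation underlies the nonadaptive bound of Lee & Valiant (2021).

*Proof of the block entry with any output.* Take $d$ equally likely cells. Let $\mathcal Q$ consist of the $\{b,b+g\}$-valued functions that are constant on cells, and put $\rho=64\epsilon$. Make each cell clean or dirty by an independent fair coin.

By (8), the symmetric difference of $G$ and the clean set has expected mass at most $1/8+0.1<1/4$. Membership of a uniform state in $G$ thus tests whether its cell is clean with error below $1/4$. That cell receives at most $32\tau/d$ rollouts in expectation. Pinsker's inequality and (9) give $1/2\le32\kappa\tau/d$, so $\tau\ge cdL/(\epsilon\Delta^2)$. □

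### B.3 A Large Family of Small Dimension

**Lemma 4.** *Let $d\ge64$, and let $t>0$ be below an absolute constant. Put*
$$n=\lceil d/t^2\rceil,\qquad P=\lfloor t^{-d/8}\rfloor,\qquad m=\frac{\log P}{100},\qquad W=\frac m{2e^{51}t}.$$
*There is a family of $P$ subsets of $[n]$ with these properties.*

*(a) Its VC dimension is less than $d$.*

*(b) Distinct members $S,S'$ satisfy $|S|\le2tn$ and $|S'\setminus S|\ge tn/2$.*

*(c) For every $w\in[0,1]^n$ with $\sum_xw_x\le W$, at most $6\sqrt P$ members have $w(S):=\sum_{x\in S}w_x\ge m$.*

*Proof.* Draw the sets independently, including each point independently with probability $t$. We show that each property fails with probability tending to zero as $t\to0$, uniformly in $d$.

To shatter $d$ points, at least $2^{d-1}$ sets must each contain at least half of them. One set does so with probability at most $2^dt^{d/2}$, and $P2^dt^{d/2}\le t^{d/4}$. So (a) fails with probability at most $n^d(t^{d/4})^{2^{d-1}}$. By Chernoff's bound, (b) fails with probability at most $2P^2e^{-ctn}$.

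For (c), round each coordinate of $w$ up to a multiple of $W/n$ and cap it at one. The total is then at most $2W$. Since $W\ge1$, there are at most $(n+2)^n$ rounded vectors. For each of them, Chernoff's bound gives
$$\Pr\{w(S)\ge m\}\le(2etW/m)^m=P^{-1/2}.$$
More than $6\sqrt P$ sets do this with probability at most $2^{-6\sqrt P}$. Finally, $d\ge64$ implies $n\log(n+2)=o(\sqrt P)$. □

### B.4 Recalibrating Learners

Take one high state $x_0$ of mass $1/2$, counted as clean, and $n$ cells of mass $1/(2n)$ each. For $S$ in the family of Lemma 4, let $q_S$ equal $b+g$ on $x_0$ and on the cells in $S$, and $b$ elsewhere. These functions form $\mathcal Q$, whose pseudo-dimension is less than $d$. In system $S$, the cells in $S$ are clean and the rest are dirty. In the reference system $\varnothing$, all $n$ cells are dirty.

For an output $\psi\circ q_{S'}$, the set $G$ is a union of level sets of $q_{S'}$. Success in system $S$ requires $G\ne\varnothing$. By Lemma 4(b), the lower level set has dirty mass at least $(1-4t)/2$. The upper level set has dirty mass at least $t/4$ unless $S'=S$.

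*Proof of the recalibrating block entry.* Take $t=\sqrt\epsilon$ and $\rho=16\sqrt\epsilon$. Then (8) allows dirty mass only $t/8$. So $G$ is the upper level set of $q_S$, and identifies $S$, with probability at least $0.9$.

A block lands in the cells of $S$ with probability at most $t$, independently of its length. By (9), the KL divergence between the transcripts in systems $S$ and $\varnothing$ is at most $32\tau t\kappa$. Fano's inequality gives
$$32\tau t\kappa\ge0.9\log P-\log2.$$
Since $\log P\ge cdL$ and $t\kappa\le C\epsilon\Delta^2/L$, we obtain $\tau\ge cdL^2/(\epsilon\Delta^2)$. □

*Proof of the recalibrating entry with unrestricted sampling.* Let each cell be a single state, and take $\rho=1/2$ and $t=32\epsilon$. In system $S$, consider any level set of any $q_{S'}$, other than the upper level set of $q_S$. It contains at least $tn/2$ dirty states. Outside probability $2Pe^{-ctn}$, every such set contains at least $tn/8$ low states, of mass at least $2\epsilon$. By (7), the learner identifies $S$ with probability at least $0.9$.

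Suppose that $32\tau g^2\le W$. Let $N_x$ count the rollouts at cell $x$, and put $w_x=\min\{g^2N_x,1\}$, so that $\sum_xw_x\le W$. For a given $S$, stop the transcript as soon as $w(S)\ge m$. Let $E_S$ be the event that this happens or that the output identifies $S$. This event is determined by the stopped transcript, and $\Pr_S(E_S)\ge0.9$. By Lemma 4(c), at most $7\sqrt P$ of the events occur in any one run. The average of $\Pr_\varnothing(E_S)$ over $S$ is thus at most $7/\sqrt P$.

The likelihood ratio of system $S$ to system $\varnothing$ is $\prod_{x\in S}\lambda_x$. Here $\lambda_x\in[0,2]$ is the likelihood of the outcomes at $x$ under the high law, divided by their likelihood under the equal mixture of the high and low laws. It starts at one.

In system $S$, a rollout at $x$ raises $\lambda_x$ in conditional expectation by $\lambda_x$ times a Bernoulli $\chi^2$ divergence, hence by at most $12g^2$. The first $\lceil g^{-2}\rceil$ rollouts at $x$ therefore contribute at most $24\,\mathbb E_S[w_x]$ to $\mathbb E_S[\lambda_x-1]$. Later rollouts occur only when $w_x=1$, and together change $\lambda_x$ by at most $2$. The stopped transcripts thus have KL divergence
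$$\sum_{x\in S}\mathbb E_S[\log\lambda_x]\le\sum_{x\in S}\mathbb E_S[\lambda_x-1]\le26\,\mathbb E_S[w(S)]\le26(m+1).$$

Apply data processing to $E_S$ and average over $S$, using convexity of KL divergence. This gives
$$0.26\log P+26\ \ge\ 0.9\log(\sqrt P/7)-\log2,$$
which is false for small $\epsilon$. Hence $\tau>W/(32g^2)\ge cdL/(\epsilon\Delta^2)$. This completes the proof of Theorem 2. □
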